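\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tw}{\widetilde w}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Dom}{Dom}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{The exact parameter range and sharp iteration-complexity of a strongly convergent inertial inexact proximal-point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alves, Navarro Caballero, Geremia and Marcavillaca proved strong convergence of an inertial version of the Solodov--Svaiter proximal-point method under four separate hypotheses on its parameters. We replace them by a single divergence condition, which allows unbounded inertia, vanishing stepsizes and relative-error tolerances tending to one. Bounds on the parameters guarantee strong convergence if and only if they satisfy this condition. The same series determines the worst-case residual after $N$ iterations, up to an absolute constant. For every fixed positive tolerance, the condition remains necessary when the parameters are prescribed exactly, provided that the inertia is bounded or the stepsizes are bounded away from zero.

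\medskip\noindent
2020 Mathematics Subject Classification: 47H05, 47J25, 90C33.
\end{abstract}

\section{Introduction}

Let $T$ be a maximal monotone operator on a real Hilbert space $\Ha$. This paper concerns the \emph{monotone inclusion problem}
\begin{equation}\label{eq:prob}
0\in T(x).
\end{equation}
The proximal-point (PP) method for \eqref{eq:prob} converges weakly \cite{Roc76}, but not always strongly \cite{Gul91}. Solodov and Svaiter \cite{SS00} obtained strong convergence by following each inexact proximal step with a projection of the starting point onto the intersection of two half-spaces.

Alves, Navarro Caballero, Geremia and Marcavillaca \cite{ANGM} added two extrapolations to this method. The first, with parameter $\alpha_k$, is the inertial step of Alvarez and Attouch \cite{AA01}. The second, with parameter $\beta_k$, moves away from the starting point $x_0$. Their method is Algorithm~1 below, in which $\lambda_k$ is the stepsize and $\sigma_k$ the relative-error tolerance. Their main theorem \cite[Theorem 3.6]{ANGM} states that the iterates $x_k$ and the approximate proximal points $y_k$ converge strongly to the solution nearest to $x_0$ if
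\begin{equation}\label{eq:old}
\sup_k\alpha_k<\infty,\qquad \sum_k\beta_k^2<\infty,\qquad \inf_k\lambda_k>0,\qquad \sigma_k\equiv\sigma<1.
\end{equation}
We show that $\{x_k\}$ converges strongly as soon as
\begin{equation}\label{eq:new}
\sum_{k=0}^\infty\left(\frac{\big[t(1-\sigma_k^2)\min\{\lambda_k,1\}-\beta_k\big]_+}{1+\alpha_k}\right)^2=\infty\qquad\text{for every }t>0.
\end{equation}
This can hold while all four conditions in \eqref{eq:old} fail. Most of the paper is devoted to the converse.

\medskip\noindent
{\bf Main contributions.}
\begin{enumerate}[label=(\roman*)]
\item Hypotheses such as \eqref{eq:old} bound $\alpha_k$ and $\beta_k$ from above and $\lambda_k$ from below. Theorem~\ref{th:conv} shows that bounds of this kind guarantee convergence of $\{x_k\}$ \emph{if and only if} they satisfy \eqref{eq:new}. This holds for every sequence of tolerances, including exact steps. The theorem also characterizes the bounds under which $\{y_k\}$ converges as well.
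\item Theorem~\ref{th:com} gives matching upper and lower bounds for the best residual in the first $N$ iterations. In particular, for $\beta_k\equiv0$ the residual bound of \cite[Theorem 3.7]{ANGM} has the right order in $N$, in the inertia, in the stepsize and in the tolerance.
\item Theorem~\ref{th:presc} treats parameters that are prescribed exactly, with any fixed $\sigma\in(0,1)$. Condition \eqref{eq:new} is still necessary if $\{\alpha_k\}$ is bounded, or if $\inf_k\lambda_k>0$, or if $\beta_k\equiv0$ and the other parameters are regular. We leave open the necessity for prescribed parameters outside these cases, and for prescribed parameters with $\sigma=0$.
\end{enumerate}

\noindent
{\bf Most related works.} The projection onto two half-spaces goes back to Haugazeau \cite{Hau68}, and Bauschke and Combettes \cite{BC01} developed it into a general principle. The recent survey \cite[Theorem 5.3]{Com24} treats the resulting PP method with stepsizes bounded away from zero. An inertial forward-backward version appears in \cite{DJCS17}. After \cite{ANGM}, the two extrapolations were carried over to projective splitting in \cite{ANM25}, still under the hypotheses \eqref{eq:old}, and a relative-error Haugazeau scheme for warped resolvents was given in \cite{MR26}. To our knowledge, no necessary and sufficient condition was known for Algorithm~1.

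Without extrapolation and with a fixed tolerance, \eqref{eq:new} reduces to $\sum_k\lambda_k^2=\infty$, the condition of Br\'ezis and Lions \cite{BL78} for weak convergence of the PP method. Pang \cite{Pan15} used planar examples to show that Haugazeau's method can be slow for best approximation problems. Regularized and anchored methods achieve better residual rates \cite{AMS16,JY26}; our lower bounds concern Algorithm~1 only.

\medskip\noindent
{\bf Organization of the paper.} Section~\ref{sec:basic} contains two elementary lemmas. Section~\ref{sec:main} presents the algorithm and the main theorems, whose negative halves rest on the constructions of Section~\ref{sec:worst}. Section~\ref{sec:presc} deals with prescribed parameters, and Section~\ref{sec:tseng} gives an application to Tseng's method.

\subsection{General notation}
We write $[r]_+=\max\{r,0\}$. The projection onto a closed convex set $C$ is $P_C$, and its normal cone operator is $N_C$. For $\eps\ge0$, the $\eps$-enlargement of $T$ is
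\[
T^\eps(y)=\{v\mid \inner{z-y}{u-v}\ge-\eps\ \text{ whenever }u\in T(z)\}.
\]
It contains $T(y)$. If $T=\partial f$ with $f$ proper, convex and lower semicontinuous, it also contains the $\eps$-subdifferential $\partial_\eps f(y)$.

\section{Preliminaries and basic results}\label{sec:basic}

Let $\sigma\in[0,1)$ and $\lambda>0$. Following \cite{SS01}, we call $(y,v,\eps)$ a \emph{$\sigma$-approximate solution at $(w,\lambda)$} if $\eps\ge0$ and
\begin{equation}\label{eq:err}
v\in T^\eps(y),\qquad \norm{\lambda v+y-w}^2+2\lambda\eps\le\sigma^2\big(\norm{\lambda v}^2+\norm{y-w}^2\big).
\end{equation}
Expanding the square shows that the inequality is equivalent to
\begin{equation}\label{eq:err2}
\inner{w-y}{v}-\eps\ge\frac{1-\sigma^2}{2\lambda}\big(\norm{\lambda v}^2+\norm{y-w}^2\big).
\end{equation}
The first lemma is essentially \cite[Lemma 2.4]{ANGM}.

\begin{lemma}\label{lm:cut}
Let \eqref{eq:err} hold and put $r=\max\{\norm{\lambda v},\norm{y-w}\}$. Then $\lambda\eps\le\sigma^2r^2$, and $(1-\sigma^2)r\le2\norm{w-z}$ for every $z$ with $\inner{z-y}{v}\le\eps$.
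\end{lemma}
\begin{proof}
The first claim is immediate from \eqref{eq:err}. For the second, \eqref{eq:err2} gives $r\norm{w-z}\ge\inner{w-z}{\lambda v}\ge(1-\sigma^2)r^2/2$.
\end{proof}

The second lemma will identify the iterates in our examples, all of which start at the origin.

\begin{lemma}\label{lm:proj}
Let $H=\{z\mid\inner{z-y}{v}\le\eps\}$, $W=\{z\mid\inner{z-x}{x}\ge0\}$ and $x'\in H\cap W$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item We have $x'=P_{H\cap W}(0)$ if and only if there are $\kappa,\nu\ge0$ with
\[
x'=\kappa x-\nu v,\qquad \kappa\inner{x'-x}{x}=0,\qquad \nu\big(\inner{x'-y}{v}-\eps\big)=0.
\]
\item Suppose that $\Ha=\R^2$, that $x,v\ne0$, and that $x'$ lies on the boundaries of both $H$ and $W$. If $\norm{x}\inner{v}{x-x'}\ge\norm{v}\norm{x-x'}^2$, then $x'=P_{H\cap W}(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item (a) is the Karush--Kuhn--Tucker system for affine constraints. In (b), the case $x'=x$ is clear. Otherwise put $\nu=\norm{x-x'}^2/\inner{v}{x-x'}$, so that $0<\nu\le\norm{x}/\norm{v}$. Expanding $v$ in the orthogonal basis $\{x,x-x'\}$ gives $x'=\kappa x-\nu v$ with $\kappa=1+\nu\inner{v}{x}/\norm{x}^2\ge0$.
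\end{proof}

\section{The exact parameter range of the inertial inexact PP algorithm}\label{sec:main}

We study \eqref{eq:prob} under two standing assumptions:
\begin{itemize}
\item[A1.] The operator $T$ is maximal monotone on $\Ha$.
\item[A2.] The set $\So=T^{-1}(0)$ is not empty.
\end{itemize}
The method is \cite[Algorithm 1]{ANGM}, except that the tolerance may vary with $k$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Algorithm 1.} Input: $x_0=x_{-1}\in\Ha$ and tolerances $\sigma_k\in[0,1)$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Pick $\alpha_k,\beta_k\ge0$ and put $w_k=x_k+\alpha_k(x_k-x_{k-1})$ and $\tw_k=w_k+\beta_k(w_k-x_0)$.
\item Pick $\lambda_k>0$ and a $\sigma_k$-approximate solution $(y_k,v_k,\eps_k)$ at $(\tw_k,\lambda_k)$.
\item Put $x_{k+1}=P_{H_k\cap W_k}(x_0)$, where
\[
H_k=\{z\mid\inner{z-y_k}{v_k}\le\eps_k\},\qquad W_k=\{z\mid\inner{z-x_k}{x_0-x_k}\le0\}.
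\]
\end{enumerate}
\end{minipage}}
\end{center}

A \emph{run} is any execution of Algorithm~1, for any $\Ha$, any $T$ satisfying A1 and A2, and any $x_0$. For a given run we write
\[
x^*=P_\So(x_0),\qquad d_0=\norm{x^*-x_0},\qquad s_k=\norm{x_{k+1}-x_k}.
\]

\begin{definition}
A \emph{profile} consists of sequences $a_k\ge0$, $b_k\ge0$, $l_k\in(0,1]$ and $\sigma_k\in[0,1)$. A run with tolerances $\sigma_k$ \emph{obeys} the profile if $\alpha_k\le a_k$, $\beta_k\le b_k$ and $\lambda_k\ge l_k$ for all $k$. For $0\le N\le\infty$ we set
\[
\theta_k=(1-\sigma_k^2)\,l_k,\qquad G_N(t)=\sum_{k=0}^N\left(\frac{[t\theta_k-b_k]_+}{1+a_k}\right)^2 .
\]
\end{definition}

The condition that governs convergence is
\begin{equation}\label{eq:C}
G_\infty(t)=\infty\quad\text{for every }t>0. \tag{C}
\end{equation}
Two comments are in order.
\begin{enumerate}[label=(\roman*)]
\item Every run obeys its own profile $(\alpha_k,\beta_k,\min\{\lambda_k,1\},\sigma_k)$, for which \eqref{eq:C} is \eqref{eq:new}. The positive results below therefore apply to adaptively chosen parameters.
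\item Multiplying $T$, $v_k$ and $\eps_k$ by a positive constant and dividing $\lambda_k$ by it leaves $x_k$ and $y_k$ unchanged. Hence the normalization $l_k\le1$ covers every bounded sequence of lower bounds for the stepsizes.
\end{enumerate}

\subsection{Convergence analysis}

The following facts come from \cite{SS00} and \cite[Section 3.1 and Appendix A]{ANGM}. They need no hypothesis on the parameters.

\begin{proposition}\label{pr:basic}
Algorithm~1 is well defined and $\So\subset H_k\cap W_k$ for all $k$. Moreover,
\begin{equation}\label{eq:basic}
\norm{x_k-x_0}^2+s_k^2\le\norm{x_{k+1}-x_0}^2,\qquad \norm{x_k-x_0}^2+\norm{x_k-x^*}^2\le d_0^2 .
\end{equation}
In particular, $\sum_ks_k^2\le d_0^2$.
\end{proposition}
\begin{proof}
The definition of $T^{\eps}$ gives $\So\subset H_k$. We have $W_0=\Ha$, and $H_k\cap W_k\subset W_{k+1}$ by the characterization of the projection. By induction, $\So\subset H_k\cap W_k$. Every $z\in W_k$ satisfies $\norm{x_k-x_0}^2+\norm{z-x_k}^2\le\norm{z-x_0}^2$. Taking $z=x_{k+1}$ and $z=x^*$ gives \eqref{eq:basic}.
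\end{proof}

The analysis in \cite{ANGM} shows that $\norm{\tw_k-x_{k+1}}$ is square summable, which can fail in our setting. Since $\norm{x_k-x_0}$ is monotone, it will be enough to find one good iteration for each accuracy.

\begin{proposition}\label{pr:key}
Consider a run that obeys a profile. If $t\in(0,1]$, $N<\infty$ and $G_N(t)\ge1$, then there is $j\le N$ such that
\[
\norm{v_j}\le8d_0t,\qquad \eps_j\le64\sigma_j^2l_jd_0^2t^2,\qquad \norm{y_j-x_{j+1}}\le12d_0t .
\]
\end{proposition}
\begin{proof}
Put $E_k=\norm{\tw_k-x_{k+1}}$. Since $\tw_k=x_k+\beta_k(x_k-x_0)+(1+\beta_k)\alpha_k(x_k-x_{k-1})$, we have
\begin{equation}\label{eq:E}
E_k\le s_k+b_kd_0+(1+b_k)a_ks_{k-1},
\end{equation}
where $s_{-1}=0$. We claim that $E_j\le4d_0t\theta_j$ for some $j\le N$. This is clear if $d_0=0$. Suppose that $d_0>0$ and that the claim fails. Let $k\le N$ satisfy $b_k<t\theta_k$. Then $b_k<1$, and \eqref{eq:E} yields
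\[
4d_0(t\theta_k-b_k)\le E_k-b_kd_0\le(1+a_k)(s_k+2s_{k-1}).
\]
Hence $16d_0^2G_N(t)\le\sum_k(s_k+2s_{k-1})^2\le9d_0^2$, a contradiction.

As $x_{j+1}\in H_j$, Lemma~\ref{lm:cut} now gives $r:=\max\{\norm{\lambda_jv_j},\norm{y_j-\tw_j}\}\le8d_0tl_j$ and $\lambda_j\eps_j\le\sigma_j^2r^2$. The three bounds follow from $\lambda_j\ge l_j$ and $\norm{y_j-x_{j+1}}\le r+E_j$.
\end{proof}

\begin{theorem}[Exact criterion for strong convergence]\label{th:conv}
Fix a profile.
\begin{enumerate}[label=\emph{(\alph*)}]
\item The sequence $\{x_k\}$ converges strongly to $x^*$ in every run obeying the profile if and only if \eqref{eq:C} holds. If \eqref{eq:C} fails, some such run in $\R^2$ has $\inf_k\dist(x_k,\So)>0$.
\item Both $\{x_k\}$ and $\{y_k\}$ converge strongly to $x^*$ in every run obeying the profile if and only if \eqref{eq:C} holds and
\begin{equation}\label{eq:extra}
\sup_ka_k<\infty,\qquad b_k\to0,\qquad \sup_k\sigma_k<1.
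\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Assume \eqref{eq:C}. Applying Proposition~\ref{pr:key} with $t=1/i$ for $i=1,2,\dots$, we find indices $j_i$ such that $v_{j_i}\to0$, $\eps_{j_i}\to0$ and $y_{j_i}-x_{j_i+1}\to0$. The iterates are bounded, so after passing to a subsequence $x_{j_i+1}$ and $y_{j_i}$ converge weakly to a common point $\bar x$. Taking limits in the definition of $T^{\eps}$ gives $\inner{z-\bar x}{u}\ge0$ whenever $u\in T(z)$. By maximality, $\bar x\in\So$. Weak lower semicontinuity of the norm then gives
\[
d_0\le\norm{\bar x-x_0}\le\sup_k\norm{x_k-x_0}=\lim_k\norm{x_k-x_0}.
\]
The second inequality in \eqref{eq:basic} shows that $x_k\to x^*$.

Conversely, let $G_\infty(t_0)<\infty$ for some $t_0>0$. For $t\le t_0$ we have $G_\infty(t)\le(t/t_0)^2G_\infty(t_0)$. Thus $G_\infty(t)\le1$ for some $t\in(0,1]$, and Proposition~\ref{pr:plane} below provides the required run.

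(b) Under \eqref{eq:extra}, inequality \eqref{eq:E} gives $E_k\to0$. Lemma~\ref{lm:cut} gives $y_k-\tw_k\to0$, and so $y_k-x_{k+1}\to0$. With (a), this proves sufficiency. Necessity follows from (a) and Proposition~\ref{pr:line} below.
\end{proof}

Under \eqref{eq:old} we may take $a_k$, $l_k$ and $\sigma_k$ constant and $b_k=\beta_k\to0$. The terms of $G_\infty(t)$ then have a positive limit, so item (b) contains \cite[Theorem 3.6]{ANGM}. As another example, let $p,q,r,s\ge0$ and
\[
a_k=(k+1)^p,\qquad l_k=(k+1)^{-q},\qquad 1-\sigma_k^2=(k+1)^{-r},\qquad b_k=(k+1)^{-s}.
\]
Then strong convergence of $\{x_k\}$ is guaranteed exactly when $p+q+r\le1/2$ and $s>q+r$.

\subsection{Iteration-complexity analysis}

For finite $N$, the function $G_N$ is continuous and unbounded, vanishes at $0$, and is strictly increasing where it is positive. Hence there is a unique $t_N>0$ with $G_N(t_N)=1$. Under \eqref{eq:C} we have $t_N\to0$.

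\begin{theorem}[Sharp pointwise iteration-complexity]\label{th:com}
There is an absolute constant $c_0>0$ such that the following holds for every profile and every $N$ with $t_N\le1$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item In every run obeying the profile there is $j\le N$ with
\[
v_j\in T^{\eps_j}(y_j),\qquad\norm{v_j}\le8d_0t_N,\qquad\eps_j\le64\sigma_j^2l_jd_0^2t_N^2 .
\]
\item Some run in $\R^2$ obeying the profile has $d_0>0$, and $\eps_j=0$ and $\norm{v_j}\ge c_0d_0t_N$ for all $j\le N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Propositions~\ref{pr:key} and \ref{pr:plane} with $t=t_N$. In the latter, $d_0=\sqrt{10}$.
\end{proof}

We add two remarks on this theorem.
\begin{enumerate}[label=(\roman*)]
\item Let $a_k\equiv a$, $l_k\equiv l$ and $\sigma_k\equiv\sigma$. Since $t\theta_k\le[t\theta_k-b_k]_++b_k$, the triangle inequality gives
\[
t_N\le\frac{1+a+\big(\sum_{k\le N}b_k^2\big)^{1/2}}{(1-\sigma^2)\,l\,\sqrt{N+1}},
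\]
with equality if $b_k\equiv0$. Once $t_N\le1$, this recovers \cite[Theorem 3.7]{ANGM} up to absolute constants. By (b), the factor $1+a$ cannot be removed.
\item If $b_k\equiv0$, then $t_N=\big(\sum_{k\le N}\theta_k^2/(1+a_k)^2\big)^{-1/2}$. For instance, with constant $\theta_k$ and $a_k=\sqrt k$, the worst-case residual has exact order $1/\sqrt{\log N}$.
\end{enumerate}

\section{Worst-case runs}\label{sec:worst}

In the first construction the iterates zigzag across the valley of a weighted $\ell_1$ norm. Each step is orthogonal to $x_k-x_0$, so it increases $\norm{x_k-x_0}^2$ by only $s_k^2$. The extrapolations are used to keep the steps short.

\begin{proposition}\label{pr:plane}
There is an absolute constant $c>0$ with the following property. Fix a profile, $0\le N\le\infty$ and $t\in(0,1]$ with $G_N(t)\le1$. On $\R^2$, let
\[
f(\xi,\eta)=|\xi-3|+2|\eta-1|,\qquad \rho=ct/12,\qquad T=\rho\,\partial f,\qquad x_0=0 .
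\]
Then some run obeying the profile has $\eps_k=0$, $\norm{v_k}\ge\rho$ and $\dist(x_k,\So)\ge1$ for all $k\le N$.
\end{proposition}
\begin{proof}
We may assume $N=\infty$. Indeed, if $N$ is finite, we replace $b_k$ by $1$ for $k>N$, which makes $G_\infty(t)=G_N(t)$. We then keep iterations $0,\dots,N$ of the resulting run and continue with exact steps and no extrapolation. Below, $c$ is small and the constants in $O(\cdot)$ are absolute.

\emph{Step 1: the amplitudes.} Put $q_k=t\theta_k\in(0,1]$ and $K=\{k\mid b_k\le q_k/2\}$. Let $\gamma_1=1$, let $\gamma_k=q_k/(1+a_k)$ for $k\in K\setminus\{1\}$, and let $\gamma_k=0$ otherwise. Then $\sum_k\gamma_k^2\le1+4G_\infty(t)\le5$. The numbers $h_k=c\sup_j(5/6)^{|k-j|}\gamma_j$ are positive and satisfy
\[
c\gamma_k\le h_k\le c,\qquad h_{k+1}\le\tfrac65h_k,\qquad h_2\ge\tfrac56c,\qquad\sum_kh_k^2=O(c^2).
\]
Call $k\ge2$ \emph{active} if $(1+a_k)h_k\ge cq_k/2$, and \emph{idle} otherwise. The index $2$ is active. An idle index is not in $K$, so
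\begin{equation}\label{eq:idle}
b_k>q_k/2\quad\text{and}\quad h_k<cq_k/2\qquad\text{for idle }k.
\end{equation}

\emph{Step 2: the path.} Let $u_k=0$ if $k=1$ or $k$ is idle. For active $k$, let $u_k=-h_k$ if $u_{k-1}\ge0$, and $u_k=h_k$ if $u_{k-1}<0$. Thus $u_ku_{k+1}\le0$, and $u_k=0$ implies $u_{k+1}\le0$. Define points $x_k=(\xi_k,1+u_k)$ by
\[
x_1=(1,1),\qquad x_{k+1}=x_k+(u_{k+1}-u_k)(-m_k,1),\qquad m_k=(1+u_k)/\xi_k .
\]
Then $x_{k+1}-x_k\perp x_k$. If $0<m_j\le2$ for all $j\le k$, then $\xi_{k+1}\ge(1-c)/2-4c>0$ and
\[
2\le\norm{x_{k+1}}^2\le2+5\sum_j(u_{j+1}-u_j)^2=2+O(c^2).
\]
By induction, $\xi_k=1+O(c)$ and $m_k=1+O(c)$ for all $k\ge1$. In particular, all $x_k$ are at distance at least $1$ from $\So=\{(3,1)\}$.

\emph{Step 3: the proximal steps.} For each $k$ we find $\alpha_k\le a_k$, $\beta_k\le b_k$, a number $\mu_k\ge cq_k/12$ and a vector $g_k$ such that $y_k:=\tw_k-\mu_kg_k$ satisfies
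\begin{equation}\label{eq:want}
g_k\in\partial f(y_k),\qquad \inner{g_k}{\tw_k-x_{k+1}}=\mu_k\norm{g_k}^2 .
\end{equation}
The equation says that $\inner{x_{k+1}-y_k}{g_k}=0$. In every case the first coordinate of $g_k$ is $-1$ and that of $y_k$ is $1+O(c)$, so the inclusion needs to be checked only in the second coordinate.

For $k=0,1$ we use no extrapolation. We take $g_0=(-1,-1)$, $\mu_0=1$, $g_1=(-1,0)$ and $\mu_1=h_2$. Then $y_0=x_1$, $y_1=(1+h_2,1)$ and $x_2=(1+h_2,1-h_2)$, so \eqref{eq:want} holds.

For idle $k$ we take $\alpha_k=0$, $\beta_k=2cq_k\le b_k$ and $g_k=(-1,2)$. The equation in \eqref{eq:want} defines $\mu_k$ by
\[
5\mu_k=\beta_k(2-\xi_k)+|u_{k+1}|(2+m_k).
\]
By \eqref{eq:idle}, $|u_{k+1}|\le\frac65h_k\le\frac3{10}\beta_k$. Hence $\beta_k/6\le\mu_k<\beta_k/2$. The second coordinate of $y_k$ is $1+\beta_k-2\mu_k>1$, as required.

For active $k$ we take $\beta_k=0$. The second coordinate of $\tw_k$ is $1+p$, where $p=u_k+\alpha_k(u_k-u_{k-1})$. The difference $u_k-u_{k-1}$ has the sign of $u_k$ and modulus at least $h_k$. Since $k$ is active, we can choose $\alpha_k\in[0,a_k]$ with $|p|=\max\{h_k,cq_k/2\}$, which is at most $c$. Put $D=|p|+|u_{k+1}|$, so that $|p|\le D\le\frac{11}5|p|$. Then
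\[
\tw_k-x_{k+1}=(p-u_k)(-m_{k-1},1)+(u_k-u_{k+1})(-m_k,1)=\sign(u_k)\,D\,(-m,1),
\]
where $m=1+O(c)$ is a convex combination of $m_{k-1}$ and $m_k$. There are two cases.
\begin{itemize}
\item If $u_k<0$, take $g_k=(-1,-2)$ and $\mu_k=D(2-m)/5$. The equation in \eqref{eq:want} holds and $|p|/6\le\mu_k<|p|/2$. The second coordinate of $y_k$ is $1-|p|+2\mu_k<1$.
\item If $u_k>0$, let $\mu_k$ be the positive root of $\mu^2=Dm\mu+p(D-p)$, and take $g_k=(-1,p/\mu_k)$. The equation in \eqref{eq:want} holds and $p/2\le Dm\le\mu_k\le2D$. The second coordinate of $y_k$ is $1$, and $0<p/\mu_k\le2$.
\end{itemize}

\emph{Step 4: these data form a run.} Put $v_k=\rho g_k\in T(y_k)$, $\eps_k=0$ and $\lambda_k=\max\{\mu_k/\rho,l_k\}$. Clearly $\norm{v_k}\ge\rho$. Since $\mu_k\ge cq_k/12=\rho(1-\sigma_k^2)l_k$, the ratio $\mu_k/(\rho\lambda_k)$ lies in $[1-\sigma_k^2,1]$. Hence $\norm{\lambda_kv_k+y_k-\tw_k}\le\sigma_k^2\norm{\lambda_kv_k}$, which implies \eqref{eq:err}.

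It remains to check the projections. We have $x_1=P_{H_0}(0)$. For $k\ge1$, the point $x_{k+1}$ lies on the boundaries of $H_k$ and $W_k$. If $u_k<0$, then $x_k-x_{k+1}$ is a positive multiple of $(m_k,-1)$ and $g_k=(-1,-2)$. Otherwise it is a nonnegative multiple of $(-m_k,1)$, and the second coordinate of $g_k$ is nonnegative. In both cases $\inner{g_k}{x_k-x_{k+1}}\ge s_k/2$. As $\norm{g_k}\le\sqrt5$, $\norm{x_k}\ge1$ and $s_k=O(c)$, Lemma~\ref{lm:proj}(b) gives $x_{k+1}=P_{H_k\cap W_k}(0)$.
\end{proof}

The conditions needed for $\{y_k\}$ can already be seen on the real line.

\begin{proposition}\label{pr:line}
If a profile violates \eqref{eq:extra}, then $y_k\not\to x^*$ in some run in $\R$ that obeys it.
\end{proposition}
\begin{proof}
In each example $x_0=0$ and $\So=[1,\infty)$. If $b_k\not\to0$, take $T=N_{[1,\infty)}$ and exact steps with $\alpha_k=0$, $\beta_k=b_k$ and $\lambda_k=1$. Then $x_k=1$ and $y_k=1+b_k$ for $k\ge1$.

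In the other two cases we take $\beta_k\equiv0$ and prescribe increments $s_k=x_{k+1}-x_k\ge0$ with sum $1$, infinitely many of them positive. By piecewise linear interpolation there is a continuous nondecreasing $T$, negative on $(-\infty,1)$ and zero on $[1,\infty)$, with $|T(x_{k+1})|\le s_k$ whenever $s_k>0$. For such $k$, the exact step with $\alpha_k=0$ and $\lambda_k=s_k/|T(x_{k+1})|\ge1$ leads from $x_k$ to $x_{k+1}$. We use this step for all $k$ outside an infinite set $I$ of positive, pairwise nonconsecutive indices, and we take $s_k>0$ for $k\notin I$.

If $\sup_ka_k=\infty$, choose $I$ with $\sum_{k\in I}2/a_k<1$, and let $s_{k-1}\ge2/a_k$ and $s_k=0$ for $k\in I$. For these $k$ take $\alpha_k=a_k$ and $\lambda_k=1$. The exact step gives $y_k=\tw_k\ge2$, $v_k=0$ and $x_{k+1}=x_k$.

If $\sup_k\sigma_k=1$, choose $I$ with $\sum_{k\in I}2(1-\sigma_k^2)<1$, and let $s_k\ge2(1-\sigma_k^2)$ for $k\in I$. For these $k$ take
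\[
\alpha_k=0,\quad y_k=2,\quad v_k=T(x_{k+1}),\quad\eps_k=|v_k|(2-x_{k+1}),\quad\lambda_k=(2-x_k)/|v_k|\ge1 .
\]
Write $T=\varphi'$ with $\varphi$ convex. Since $\varphi(2)\le\varphi(x_{k+1})$, we have $v_k\in\partial_{\eps_k}\varphi(2)$. Inequality \eqref{eq:err2} reads $s_k\ge(1-\sigma_k^2)(2-x_k)$, which holds. Finally $H_k=[x_{k+1},\infty)$, so the next iterate is indeed $x_{k+1}$.
\end{proof}

\section{Necessity for prescribed parameters}\label{sec:presc}

The runs of Section~\ref{sec:worst} choose their parameters within the given bounds. We now remove this freedom and use the error tolerance instead.

\begin{theorem}[Exact criterion for prescribed parameters]\label{th:presc}
Fix $\sigma_k\equiv\sigma\in(0,1)$ and sequences $\alpha_k,\beta_k\ge0$ and $\lambda_k>0$. Assume at least one of the following:
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\sup_k\alpha_k<\infty$;
\item $\inf_k\lambda_k>0$;
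\item $\beta_k\equiv0$, $\sup_k\lambda_k<\infty$, and the ratios $\lambda_{k+1}/\lambda_k$ and $(1+\alpha_{k+1})/(1+\alpha_k)$ are bounded and bounded away from zero.
\end{enumerate}
Then $x_k\to x^*$ in every run with exactly these parameters if and only if \eqref{eq:new} holds. If \eqref{eq:new} fails, some such run in dimension at most $5$ has $\inf_k\dist(x_k,\So)>0$.
\end{theorem}

Sufficiency is contained in Theorem~\ref{th:conv}. For the rest of the proof we assume that \eqref{eq:new} fails. With $l_k=\min\{\lambda_k,1\}$, there is then $\delta>0$ such that
\begin{equation}\label{eq:fail}
\sum_{k\in K}\Big(\frac{l_k}{1+\alpha_k}\Big)^2<\infty,\qquad\text{where }K=\{k\mid\beta_k\le\delta l_k\}.
\end{equation}
Throughout, $\tau=\sigma/2$ and $x_0=0$.

\begin{proof}[Proof of necessity in case \emph{(a)}]
Here $\sum_{k\in K}l_k^2<\infty$. Let $e_1,e_2\in\R^5$ be orthonormal, let $Q$ be the projection onto $\{e_1,e_2\}^\perp$, and put $z(\zeta)=\zeta e_1+e_2$. For small $\rho>0$ let $T=\partial f$, where
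\[
f(z(\zeta))=\rho[1+\rho-\zeta]_+\ \text{ for }\zeta\ge1,\qquad f=+\infty\ \text{ elsewhere}.
\]
Then $x^*=z(1+\rho)$, and each set $T(y)$ is invariant under translations orthogonal to $e_1$. For $\rho\lambda_0\le1$, an exact first step gives $x_1=z(1)$.

\emph{Step 1: a priori estimates.} However the run continues, \eqref{eq:basic} gives $\sum_{k\ge1}s_k^2\le3\rho$ and $\norm{x_k-x^*}^2\le3\rho$ for $k\ge1$. For small $\rho$ we thus have $\inner{x_k}{e_1}\ge1/2$ and $\norm{x_k}\le2$. Consequently there is $\zeta_k$ such that $z(\zeta)\in W_k$ exactly when $\zeta\ge\zeta_k$. Put $z_k=z(\zeta_k)$. The set $W_k$ contains $x^*$ and contains no point of norm less than $\norm{x_1}$, so $1\le\zeta_k\le1+\rho$. Also $z_1=x_1$.

Let $u_k$ be the component of $x_k-z_k$ orthogonal to $e_1$; its norm is the distance from $x_k$ to the line $z(\R)$. From $x_k-z_k\perp x_k$ we get $\norm{x_k-z_k}\le5\norm{u_k}$. With $M=20/\tau^2$, the construction will maintain
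\begin{equation}\label{eq:inv}
\norm{x_k-z_k}\le M\norm{Qx_k}\quad(k\ge1),\qquad\norm{w_k-z_k}\le M\norm{Qw_k}\quad(k\ge2).
\end{equation}

\emph{Step 2: the exact proximal point.} Let $k\ge1$ and assume \eqref{eq:inv} at $k$. Put $y_k=(I+\lambda_kT)^{-1}(\tw_k)$ and $R=\norm{\tw_k-y_k}$. If $k\ge2$, then
\[
\tw_k-z_k=\beta_kz_k+(1+\beta_k)(w_k-z_k),
\]
and the last term has norm at most $M\norm{Q\tw_k}\le MR$. The $e_2$-component of the left side is at most $R$, so $\beta_k\le(1+M)R$. Since $\norm{z_k}\le2$, setting $M'=3(1+M)$ we obtain
\begin{equation}\label{eq:J}
\beta_k\le M'R,\qquad\norm{y_k-z_k}\le M'R .
\end{equation}
This also holds for $k=1$, because $\tw_1-z_1=\beta z_1$ for some $\beta\ge\beta_1$.

Let $\Delta=\inner{z_k-y_k}{\tw_k-y_k}$. The subgradient inequality gives $\Delta\le\lambda_k(f(z_k)-f(y_k))\le M'\rho\lambda_kR$. If $\Delta>0$, then $y_k$ lies beyond $z_k$ on the ray and $\inner{e_1}{\tw_k-y_k}<0$, so $y_k$ does not lie beyond $x^*$. In that case $\norm{y_k-z_k}\le\rho$ and $\Delta\le\rho R$. For $k\notin K$ we also have $l_k\le M'R/\delta$ by \eqref{eq:J}. Therefore, if $\rho\le\delta(\tau/M')^2$,
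\begin{equation}\label{eq:Delta}
\Delta\le M'\rho\,l_kR\ \text{ for all }k,\qquad\Delta\le\tau^2R^2\ \text{ for }k\notin K .
\end{equation}

\emph{Step 3: the choice of the error.} Let $\phi$ be a unit vector orthogonal to $e_1,e_2,x_k,x_{k-1}$. Let $\hat u=u_k/\norm{u_k}$, with $\hat u=0$ if $u_k=0$, and put
\[
V^\pm=\tw_k-y_k+\tau R(\phi\pm\hat u),\qquad\lambda_k\eps_k=\tau^2R^2 .
\]
Both choices $v_k=V^\pm/\lambda_k$ belong to $T(y_k)$ and satisfy \eqref{eq:err}, and $\norm{V^\pm}\le2R$. If $\inner{x_k-y_k}{V^-}\le\tau^2R^2$, we choose $V^-$. Then $w_{k+1}=x_{k+1}=x_k$ and $\zeta_{k+1}=\zeta_k$, so \eqref{eq:inv} persists.

Otherwise $R>0$, and we choose $V^+$. Since $x_{k+1}\in H_k$,
\[
2Rs_k\ge\inner{x_k-y_k}{V^+}-\tau^2R^2>\inner{x_k-y_k}{V^+-V^-}=2\tau R\norm{u_k}.
\]
Hence $\norm{u_{k+1}}\le\norm{u_k}+s_k\le2s_k/\tau$. Write $x_{k+1}=\kappa x_k-\nu V^+$ as in Lemma~\ref{lm:proj}(a). From $x_{k+1}\in W_k$ and complementarity,
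\[
s_k^2\le\inner{x_{k+1}-x_k}{x_{k+1}}=-\nu\inner{x_{k+1}-x_k}{V^+}\le2\nu Rs_k .
\]
Moreover $\inner{x_{k+1}}{\phi}=\inner{x_{k+1}-x_k}{\phi}=-\nu\tau R$. Thus $\tau s_k/2\le\nu\tau R\le s_k$. For any $\alpha\ge0$, the point $w=x_{k+1}+\alpha(x_{k+1}-x_k)$ therefore satisfies
\[
\norm{Qw}\ge(1+\alpha)\tau s_k/2,\qquad\norm{w-z_{k+1}}\le5\norm{u_{k+1}}+\alpha s_k\le10(1+\alpha)s_k/\tau .
\]
This proves \eqref{eq:inv} at $k+1$.

\emph{Step 4: the total advance.} When $V^+$ is chosen, complementarity and $z_j-x_j\perp x_j$ give
\[
(\zeta_{k+1}-\zeta_k)\inner{x_{k+1}}{e_1}=\inner{x_{k+1}}{x_{k+1}-z_k}=\nu\inner{V^+}{z_k-x_{k+1}}=\nu(\Delta-\tau^2R^2).
\]
By \eqref{eq:Delta}, $\zeta_{k+1}-\zeta_k$ is nonpositive for $k\notin K$ and at most $2M'\rho\,l_ks_k/\tau$ for $k\in K$. By the Cauchy--Schwarz inequality,
\[
\sup_k\zeta_k\le1+\frac{2M'}{\tau}\,\rho\sqrt{3\rho}\,\Big(\sum_{k\in K}l_k^2\Big)^{1/2}\le1+\frac\rho2
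\]
for small $\rho$, since $M'$ depends only on $\sigma$. Hence $\norm{x_k}\le\norm{z_k}\le\norm{z(1+\rho/2)}<d_0$ for all $k\ge1$, and the iterates stay away from $\So$.
\end{proof}

\begin{proof}[Proof of necessity in case \emph{(b)}]
Here $\sum_{k\in K}(1+\alpha_k)^{-2}<\infty$, and there is $\delta'\in(0,1]$ with $\beta_k\ge\delta'$ for $k\notin K$. Let $x^*\in\R^4$ be a unit vector and let $T=N_{\{x^*\}}$, so that $T(x^*)=\R^4$. We take $y_k=x^*$ and $\eps_k=0$ for all $k$, and write $u_k=x_k-x^*$. Choose a point $x_1$ with $u_1\perp x_1$ and $0<\norm{u_1}\le\tau\delta'\norm{x_1}$. The choice $\lambda_0v_0=-x_1$ satisfies \eqref{eq:err} and produces this point.

Let $k\ge1$, and suppose that $u_k$ is nonzero and orthogonal to $x_k$ and $x_{k-1}$. The vector
\[
q=\tw_k-x_k=\beta_kx_k+(1+\beta_k)\alpha_k(x_k-x_{k-1})
\]
is orthogonal to $u_k$. Since $\inner{x_k}{x_k-x_{k-1}}\ge0$, we have $\inner{q}{x_k}\ge0$ and
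\begin{equation}\label{eq:Rk}
R_k:=\norm{\tw_k-x^*}\ge\norm q\ge\max\{\beta_k\norm{x_k},\ \alpha_ks_{k-1}\}.
\end{equation}
Take a unit vector $\phi$ orthogonal to $x_k,x_{k-1},u_k$, and put
\[
\lambda_kv_k=q+\omega u_k+\tau R_k\phi,\qquad\text{where }\omega\ge0\text{ and }|\omega-1|\,\norm{u_k}\le\tau R_k .
\]
Every such $\omega$ satisfies \eqref{eq:err}. Let $g$ be the component of $\lambda_kv_k$ orthogonal to $x_k$. Because $\inner{v_k}{x_k}\ge0$, Lemma~\ref{lm:proj}(a) gives
\[
x_{k+1}=x_k-\frac{\inner{u_k}{g}}{\norm g^2}\,g .
\]
Thus $u_{k+1}$ is orthogonal to $x_k$ and $g$, and hence to $x_{k+1}$. Furthermore,
\[
s_k=\pi_k\norm{u_k},\qquad\norm{u_{k+1}}^2=(1-\pi_k^2)\norm{u_k}^2,\qquad\text{where }\pi_k=\frac{\omega\norm{u_k}}{\norm g}<1 .
\]
So the induction continues. We have $\norm g^2\le\omega^2\norm{u_k}^2+(1+\tau^2)R_k^2$, and the largest allowed $\omega$ has $\omega\norm{u_k}\ge\tau R_k$. It therefore gives $\pi_k\ge\tau/2$. If
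\begin{equation}\label{eq:prot}
\norm{u_k}\le\tau R_k,
\end{equation}
then $\omega=0$ is allowed as well, and by continuity $\pi_k$ can be given any value in $[0,\tau/2]$.

Choose $k_0\ge1$ such that $\alpha_k\ge2/\tau^2$ for all $k\in K$ with $k>k_0$. For $k\ge k_0$, put $\pi_k^*=1/(\tau\alpha_{k+1})$ if $k+1\in K$, and $\pi_k^*=0$ otherwise. Then $\pi_k^*\le\tau/2$. By \eqref{eq:Rk}, the inequality $\pi_k\ge\pi_k^*$ implies \eqref{eq:prot} at $k+1$. Indeed, $\tau R_{k+1}\ge\norm{u_k}$ if $k+1\in K$, and $\tau R_{k+1}\ge\tau\delta'\norm{x_1}\ge\norm{u_1}$ otherwise.

We may therefore use the largest $\omega$ for $k\le k_0$ and arrange $\pi_k=\pi_k^*$ for all $k>k_0$. Then $\sum_k\pi_k^2<\infty$, so $\prod_k(1-\pi_k^2)>0$ and $\inf_k\norm{u_k}>0$.
\end{proof}

\begin{proof}[Proof of necessity in case \emph{(c)}]
Here $\gamma_k=\lambda_k/(1+\alpha_k)$ is square summable, and $\gamma_{k+1}/\gamma_k$ is bounded and bounded away from zero. Let $(\ell,k_0)=(\alpha_1,2)$ if $\alpha_1>0$, and $(\ell,k_0)=(1,1)$ otherwise. On $\R^2$ let $T=\partial f$, where $f(\xi,0)=\rho[1+\ell-\xi]_+$ for $\xi\ge1$ and $f=+\infty$ elsewhere. The number $\rho>0$ is small, and the constants in $O(\cdot)$ are independent of $\rho$ and $k$. Exact steps for $k<k_0$ give $\tw_{k_0}=x_{k_0}=(1,0)$; note that $\tw_1\in\So$ if $\alpha_1>0$.

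Put $\mu_k=\rho\lambda_k$ and $h_{k_0-1}=h_{k_0}=0$. For $k\ge k_0$, let $p_k=h_k+\alpha_k(h_k+h_{k-1})$ and $P_k=\max\{p_k,\tau\mu_k\}$. We define $h_{k+1}$ so that
\begin{equation}\label{eq:h}
|h_{k+1}-\mu_k^2/P_k|\le\tau\mu_k .
\end{equation}
We take $h_{k+1}=\rho\gamma_{k+1}/\tau$ if this value satisfies \eqref{eq:h}. Otherwise we take $h_{k+1}=\mu_k^2/P_k+\tau\mu_k$, which lies in $[\tau\mu_k,2\mu_k/\tau]$.

Suppose that $k>k_0$, $\gamma_k\le\tau^2\lambda_{k-1}$ and $\gamma_{k+1}\le\tau^2\lambda_k$. Then $h_k\ge\rho\gamma_k/\tau$, so $P_k\ge\mu_k/\tau$. Both $\mu_k^2/P_k$ and $\rho\gamma_{k+1}/\tau$ then lie in $[0,\tau\mu_k]$, and the first value is taken. For all other $k$, the bounds on the ratios give $\lambda_k=O(\gamma_{k+1})$. It follows that $h_k=O(\rho\gamma_k)$ for all $k$. Hence $h_k$, $h_{k+1}$ and $P_k$ are all $O(\mu_k)$.

For $k\ge k_0$ define
\begin{gather*}
x_k=(\xi_k,(-1)^kh_k),\qquad\xi_{k_0}=1,\qquad\xi_{k+1}=\xi_k+h_k(h_k+h_{k+1})/\xi_k,\\
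y_k=(\xi_{k+1}+P_kh_{k+1}/\mu_k,\ 0),\qquad\lambda_kv_k=(-\mu_k,(-1)^kP_k),\qquad\eps_k=0 .
\end{gather*}
We have $1\le\xi_k\le1+O(\rho^2)$, so these points stay away from $\So=[1+\ell,\infty)\times\{0\}$. It remains to check that they form a run.

The first coordinate of $y_k$ lies in $[1,1+O(\rho)]$, so $v_k\in T(y_k)$. The second coordinate of $\tw_k$ is $(-1)^kp_k$. Its first coordinate differs from $\xi_{k+1}$ by at most $h_{k-1}p_k+h_k(h_k+h_{k+1})=O(\rho\mu_k)$. By \eqref{eq:h}, the coordinates of $\lambda_kv_k+y_k-\tw_k$ have moduli at most $\tau P_k+O(\rho\mu_k)$ and $\tau\mu_k$. Its norm is therefore at most $(\tau+O(\rho))\norm{\lambda_kv_k}$, and \eqref{eq:err} holds.

Finally, $x_{k+1}$ lies on the boundaries of $H_k$ and $W_k$ by construction, $\norm{x_k}\ge1$, and
\[
\inner{\lambda_kv_k}{x_k-x_{k+1}}\ge P_k(h_k+h_{k+1}),\qquad\norm{\lambda_kv_k}\le2P_k/\tau,\qquad s_k^2\le2(h_k+h_{k+1})^2 .
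\]
Since $h_k+h_{k+1}=O(\rho)$, Lemma~\ref{lm:proj}(b) gives $x_{k+1}=P_{H_k\cap W_k}(0)$.
\end{proof}

Theorem~\ref{th:presc} takes a simple form in the following situations.
\begin{enumerate}[label=(\roman*)]
\item Under the stepsize hypothesis $\inf_k\lambda_k>0$ of \cite{ANGM}, the inertial parameters guarantee strong convergence of $\{x_k\}$ exactly when
\[
\sum_{k:\ \beta_k\le\delta}\frac1{(1+\alpha_k)^2}=\infty\qquad\text{for every }\delta>0 .
\]
If $\{\alpha_k\}$ is also bounded, this says that $\liminf_k\beta_k=0$.
\item If $\{\alpha_k\}$ is bounded and $\beta_k\equiv0$, the exact condition is $\sum_k\lambda_k^2=\infty$.
\item If $\alpha_k=(k+1)^p$ and $\lambda_k=(k+1)^{-q}$ with $p,q\ge0$, and $\beta_k\equiv0$, the exact condition is $p+q\le1/2$.
\end{enumerate}

\section{An application to Tseng's modified forward-backward method}\label{sec:tseng}

Let $T=F+B$ satisfy A1 and A2, where $F$ is monotone and $L$-Lipschitz continuous, $B$ is maximal monotone, and $\Dom B\subset C\subset\Dom F$ for a closed convex set $C$. The case $B=N_C$ is a variational inequality. The inertial variant \cite[Algorithm 3]{ANGM} of Tseng's method \cite{Tse00} implements Step~2 of Algorithm~1 by $w_k'=P_C(\tw_k)$, $\eps_k=0$ and
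\[
y_k=(I+\lambda_kB)^{-1}\big(\tw_k-\lambda_kF(w_k')\big),\qquad v_k=F(y_k)-F(w_k')+\frac{\tw_k-y_k}{\lambda_k}.
\]
In \cite{ANGM} the stepsize is constant. It may in fact approach either end of the interval $(0,1/L)$.

\begin{corollary}
Suppose that $0<\lambda_k<1/L$ for all $k$ and that
\[
\sum_{k=0}^\infty\left(\frac{[t\lambda_k(1-\lambda_kL)-\beta_k]_+}{1+\alpha_k}\right)^2=\infty\qquad\text{for every }t>0 .
\]
Then $\{x_k\}$ converges strongly to $P_\So(x_0)$.
\end{corollary}
\begin{proof}
We have $v_k\in T(y_k)$. Since $y_k\in C$ and $P_C$ is nonexpansive,
\[
\norm{\lambda_kv_k+y_k-\tw_k}=\lambda_k\norm{F(y_k)-F(w_k')}\le\lambda_kL\norm{y_k-\tw_k}.
\]
The method is thus a run with $\sigma_k=\lambda_kL$. As $(1-\sigma_k^2)\min\{\lambda_k,1\}\ge\min\{1,L\}\,\lambda_k(1-\lambda_kL)$, condition \eqref{eq:new} holds, and Theorem~\ref{th:conv}(a) applies.
\end{proof}

\end{document}
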